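\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Quantile-Regression Inference With Finite-Sample Control of Size: Upper and Lower Bounds on the Size Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escanciano and Goh (2019) give a Wald-type test of linear restrictions on quantile-regression coefficients whose size distortion in smooth models is of order $n^{-1/2}(\log n)^{3/2}$. We construct a randomized test that never over-rejects, for any sample size and any iid law satisfying the conditional quantile restriction. With bounded regressors, a nonsingular Jacobian and smooth conditional densities, it is asymptotically equivalent to the infeasible Wald test and its size distortion is smaller than $n^{-1/2}$ by a power of $n$. Suppose in addition that the null hypothesis leaves $q\ge6$ coefficients free, that the conditional densities have two bounded derivatives, and that the error and the regressors other than the intercept have a Lipschitz joint density. The distortion is then at most $n^{-1/2-1/(q-2)}$ times a power of $\log n$. In that setting we prove that no test with finite-sample level and the local power of the Wald test has a better exponent.
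\end{abstract}

\noindent{\it Keywords:} Regression quantile, distribution-free test, size distortion, nuisance parameter, minimax rate.

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (iid) with law $P$, where $Y_i\in\mathbb R$, $X_i\in\mathbb R^d$ and $d$ is fixed. For a given $\alpha\in(0,1)$, the linear quantile-regression model states that
\begin{equation}\label{qr}
\Pr[Y_i\le X_i^\top\beta\mid X_i]=\alpha\quad\text{almost surely}
\end{equation}
for some $\beta\in\mathbb R^d$. We study tests of nominal level $\tau\in(0,1)$ of
\[
H_0:\ R\beta=r,
\]
where $R$ is a $J\times d$ matrix of rank $J$. The hypothesis leaves $q=d-J\ge1$ coefficients free.

One line of research makes the size distortion small in smooth models. Escanciano and Goh (2019, Theorem 2 and Corollary 1) propose a variance estimator for which the Wald test has distortion of order $n^{-1/2}(\log n)^{3/2}$. This is the benchmark they derive from Portnoy (2012) for the infeasible test that uses the true conditional densities. For intervals for a single linear combination they state the order $n^{-1}(\log n)^3$. Portnoy (2012), extending Hall and Sheather (1988), obtains coverage error $O(n^{-2/3}\log n)$, and notes that higher-order differences give nearly $n^{-4/5}$. Under enough smoothness the bootstrap of Horowitz (1998) comes arbitrarily close to $n^{-1}$, and Whang (2006) obtains $n^{-1}$ or better for empirical-likelihood regions for $\beta$. The constants in these results depend on the unknown law, so none of them bounds the rejection probability under (\ref{qr}) alone.

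A second line of research does give such a bound. Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009) use the fact that the signs of the errors have a known law. They handle free coefficients by projection, which is conservative even in the limit. For means and least squares, Romano and Wolf (2000) and Derumigny, Girard and Guyonvarch (2025) combine finite-sample validity with asymptotic exactness, given known bounds on the support or on moments.

This paper asks how small the distortion in smooth models can be for a test that is valid in finite samples under (\ref{qr}) alone. We prove three results.
\begin{enumerate}
\item A randomized modification of a Wald-type test has rejection probability at most $\tau$ under every law satisfying (\ref{qr}) and $H_0$. No density, moment or identification condition is needed.
\item With bounded regressors, a nonsingular Jacobian and conditional densities having a bounded derivative, this test agrees asymptotically with the infeasible Wald test. Its distortion is $O(n^{-\kappa})$ up to logarithms, with an explicit $\kappa>1/2$ for every $q$ and $J$. If the densities have two bounded derivatives, the design is continuous in the sense of Assumption~\ref{a2}, and $q\ge6$, we can take $\kappa=1/2+1/(q-2)$.
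\item If $q\ge5$, no finite-sample valid test with the local power of the Wald test has an exponent larger than $1/2+1/(q-2)$, even in a smooth location model.
\end{enumerate}
The first two results remove over-rejection from the testing theorem of Escanciano and Goh and improve its rate by a power of $n$. The third shows that, when $q\ge5$, the rates near $n^{-1}$ quoted above cannot be combined with finite-sample validity and the local power of the Wald test. The same holds for $n^{-2/3}\log n$ when $q\ge9$.

Several ingredients are borrowed. The statistic is a $C(\alpha)$ statistic (Neyman, 1959) with the Jacobian estimator of Powell (1991). The free coefficients are confined to a preliminary confidence set, as in Berger and Boos (1994), and that set is based on the statistic of Chernozhukov et al.\ (2009). Unbiased estimation of an even power of a norm appears in Lepski, Nemirovski and Spokoiny (1999). The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003). The step that takes us below $n^{-1/2}$ is to subtract from the critical function an unbiased estimate of a bound on its excess rejection probability.

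Section~\ref{s2} defines the test and states its validity. Section~\ref{s3} gives the upper and lower bounds on the distortion. Appendix~A states the assumptions, and Appendix~B contains the proofs.

\section{The New Test}\label{s2}

A test is a function $\phi$ of the sample with values in $[0,1]$, giving the probability of rejection. Let $\cP_0$ be the set of all laws for which (\ref{qr}) holds with some $\beta$ satisfying $R\beta=r$. Without loss of generality $RR^\top=I_J$. Let the columns of the $d\times q$ matrix $B$ be an orthonormal basis of the null space of $R$, and write $1_b(x,y)=1\{y\le x^\top b\}$.

Put $\kappa_1=\kappa_2=1$ if $q\le2$, and
\begin{equation}\label{kappas}
\kappa_1=\frac12+\frac1{2q-3},\qquad
\kappa_2=\frac12+\min\Big\{\frac3{2q},\frac1{q-2}\Big\}\qquad\text{if }q\ge3.
\end{equation}
Thus $1/2<\kappa_1\le\kappa_2\le1$. The test depends on an integer $s\ge1$ and on an exponent $\kappa\in(1/2,1)$ with $\kappa\le\kappa_2$. Set
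\[
\lambda=\log n,\qquad \eps=n^{-\kappa},\qquad p=\max\{4,2\lfloor q/2\rfloor\},\qquad a=3p+2q+4 .
\]
Let $M=\lfloor n(1-1/\lambda)/p\rfloor$ and $N=pM$. The first $N$ observations form the main sample, which we divide into blocks $\mathcal B_1,\dots,\mathcal B_p$ of size $M$. The other $m=n-N\ge n/\lambda$ observations form the pilot sample.

\paragraph{The Wald-type statistic.}
From the pilot sample compute a regression $\alpha$-quantile $\tilde\beta$ (Koenker and Bassett, 1978), its projection $\bar\beta=\tilde\beta-R^\top(R\tilde\beta-r)$ on the null hypothesis, and
\[
\tilde H=\frac1m\sum_{i>N}X_iX_i^\top,\qquad
\tilde G=\frac1{m\eta}\sum_{i>N}\mathcal K\Big(\frac{Y_i-X_i^\top\tilde\beta}{\eta}\Big)X_iX_i^\top,\qquad \eta=n^{-1/(2s+1)} .
\]
Here $\mathcal K$ is a fixed finite linear combination of indicators of intervals $(t,t']\subset[-1,1]$, with $\int\mathcal K=1$ and $\int t^j\mathcal K(t)\,dt=0$ for $0<j<s$. The uniform kernel serves for $s\le2$. Define
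\[
\tilde A=\{\alpha(1-\alpha)R\tilde G^{-1}\tilde H\tilde G^{-1}R^\top\}^{-1/2}R\tilde G^{-1},\qquad
w(x)=\tilde Ax\,1\{|\tilde Ax|\le\lambda\},
\]
with $\tilde A=0$ if an inverse does not exist. Let
\[
T(b)=\frac1{\sqrt N}\sum_{i\le N}w(X_i)\{\alpha-1_b(Z_i)\},\qquad
\hat S=\frac1N\sum_{i\le N}w(X_i)w(X_i)^\top\{\alpha-1_{\bar\beta}(Z_i)\}^2 ,
\]
and $T=T(\bar\beta)$. When the truncation in $w$ is inactive, $|T|^2$ is the sandwich Wald statistic of the estimator obtained by one Newton step from $\bar\beta$.

Let $\cN\sim N(0,I_J)$, let $\chi^2_{J,\tau}$ be the $(1-\tau)$-quantile of $|\cN|^2$, and put $\sigma=\lambda^{-1/6}$. We smooth the usual rejection rule to
\[
\varphi(t)=(1-\sigma)\Pr\big[|t+\sigma\cN|^2>(1+\sigma^2)\chi^2_{J,\tau}\big]+\sigma\tau .
\]
This function is radial, takes values in $[\sigma\tau,1-\sigma(1-\tau)]$, and satisfies $E\varphi(\cN)=\tau$. Put $c_n=E[(|\cN|^2-J)\varphi(\cN)]/(2J)$, so that $|c_n|\le1$.

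\paragraph{The correction.}
Given the pilot sample, the mean of $T$ is $\mu(\beta)$, where
\[
\mu(b)=\sqrt N\,E\big[w(X)\{1_b(Z)-1_{\bar\beta}(Z)\}\big].
\]
A nonzero mean raises the rejection probability by an amount that is quadratic in $\mu(\beta)$. Since $\beta$ is unknown, we control $\mu$ over the cube
\[
\cQ=\{\bar\beta+B\gamma:\ |\gamma|_\infty\le h_0\},\qquad h_0=\lambda^2n^{-1/2}.
\]
Let $h_j=2^{-j}h_0$, and let $L$ be the largest $j$ with $h_j\ge\eps$. Consider the nested grids
\[
\cG_j=\{\bar\beta+h_jBv:\ v\in\mathbb Z^q,\ |v|_\infty\le2^j\},\qquad \cD_0=\cG_0,\quad \cD_j=\cG_j\setminus\cG_{j-1}.
\]
For $g\in\cD_0$ put $D_g=1_g-1_{\bar\beta}$. For $g=\bar\beta+h_jBv\in\cD_j$ with $j\ge1$, let $u_g\in\{0,1\}^q$ mark the odd coordinates of $v$. The points $g^\pm=g\pm h_jBu_g$ belong to $\cG_{j-1}$, and we put
\[
D_g=1_g-\tfrac12(1_{g^+}+1_{g^-}).
\]
The vectors $\mu_g=\sqrt N\,E[w(X)D_g(Z)]$ are the Faber--Schauder coefficients of $\mu$.

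With $\omega=\lambda^{-a}\eps^{1-p/2}$ and $z_t=(x_t,y_t)$, define
\begin{gather*}
k(z_1,\dots,z_p)=\omega\Big(\frac{\sqrt N}{M}\Big)^p\sum_{g\in\cG_L}\sum_{l=1}^J\prod_{t=1}^pw_l(x_t)D_g(z_t),\\
\hat U_\ell=\sum_{i_1\in\mathcal B_1}\cdots\sum_{i_p\in\mathcal B_p}k(Z_{i_1},\dots,Z_{i_p})^\ell,\qquad \ell=1,2,\dots
\end{gather*}
Let $U_\ell$ be the mean of $\hat U_\ell$ given the pilot sample. In particular
\begin{equation}\label{U1}
U_1=\omega\sum_{g\in\cG_L}\sum_{l=1}^J\mu_{g,l}^p .
\end{equation}
The correction is
\[
\hat\Delta=c_n\tr(\hat S-I_J)+\hat U_1+\lambda^{a+7}\eps .
\]

\paragraph{The checks.}
Let $\psi(b)\in\mathbb R^N$ have entries $\alpha-1_b(Z_i)$, and let $\Pi$ be the orthogonal projection on the column space of the main-sample design matrix. Put
\[
\cC=\{b:\ Rb=r,\ |\Pi\psi(b)|^2\le d\lambda\}.
\]
Let $\cE$ be the event that all of the following hold:
\begin{itemize}
\item[(E1)] $\cC\subset\cQ$;
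\item[(E2)] $\|\hat S-I_J\|\le\lambda^2n^{-1/2}$;
\item[(E3)] for all $b,b'\in\cQ$ with $|b-b'|\le\sqrt q\,\eps$,
\[
\sum_{i\le N}|1_b(Z_i)-1_{b'}(Z_i)|\le\lambda N\eps\quad\text{and}\quad|T(b)-T(b')|\le\lambda\sqrt\eps;
\]
\item[(E4)] $\hat U_2\le\lambda^{-2p-6}$ and $|\hat U_1|\le\lambda^{-p-2}$.
\end{itemize}
The test is
\begin{equation}\label{test}
\phi_n=\begin{cases}
1&\text{if $\cC$ is empty},\\
\varphi(T)-\hat\Delta&\text{if $\cC$ is nonempty and $\cE$ occurs},\\
0&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}\label{t1}
There is an $n_0$, depending only on $d$, $\tau$ and $\kappa$, such that for all $n\ge n_0$ we have $0\le\phi_n\le1$ and
\[
\sup_{P\in\cP_0}E_P\phi_n\le\tau .
\]
\end{theorem}

For $n<n_0$ we take $\phi_n$ to be the level-$\tau$ projection test of Chernozhukov et al.\ (2009). Since $n_0$ does not depend on $P$, the resulting test has level $\tau$ at every sample size.

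The first term of $\hat\Delta$ removes the leading effect of an error in the variance. The second and third together dominate the effect of the bias $\mu(\beta)$. The term $\hat U_1$ can take either sign, and only its mean enters the size. That mean is very small in smooth models, so the test pays for a large bias only under laws that can produce one.

\section{Size Distortion of Tests With Finite-Sample Level}\label{s3}

We use two classes of smooth laws, defined precisely in Appendix~A. In $\cP_1$ the regressors are bounded, the conditional density $f(\cdot\mid X)$ of the error $e=Y-X^\top\beta$ has $s$ bounded derivatives near zero, and the Jacobian $G_0=E[f(0\mid X)XX^\top]$ is uniformly nonsingular. Discrete regressors and heteroskedasticity are allowed. In $\cP_2\subset\cP_1$ there is an intercept, and the other regressors and the error have a joint density that is Lipschitz near $e=0$.

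Let $\hat\beta_n$ be the full-sample regression quantile, $H=E[XX^\top]$ and $V=\alpha(1-\alpha)G_0^{-1}HG_0^{-1}$. The infeasible Wald test is
\[
\phi_n^W=1\big\{n(R\hat\beta_n-r)^\top(RVR^\top)^{-1}(R\hat\beta_n-r)>\chi^2_{J,\tau}\big\}.
\]

\begin{theorem}\label{t2}
Let $i\in\{1,2\}$ and $1/2<\kappa\le\min\{2s/(2s+1),\kappa_i\}$. There is a constant $C$, not depending on $r$, such that for all $n\ge2$ and $P\in\cP_i\cap\cP_0$,
\begin{equation}\label{rate}
0\le\tau-E_P\phi_n\le Cn^{-\kappa}(\log n)^{a+7}.
\end{equation}
Moreover, under the null and under alternatives alike,
\begin{equation}\label{equiv}
\sup_{P\in\cP_i}E_P|\phi_n-\phi_n^W|\to0 .
\end{equation}
\end{theorem}

Some values of the exponents in (\ref{kappas}) are as follows.
\[
\begin{array}{c|ccccccc}
q&\le2&3&4&5&6&7&8\\\hline
\kappa_1&1&5/6&7/10&9/14&11/18&13/22&15/26\\
\kappa_2&1&1&7/8&4/5&3/4&7/10&2/3
\end{array}
\]

A dependence on $q$ cannot be avoided. Consider the location model $Y=X^\top\beta+e$ with $X=(1,\dot X^\top)^\top$, where $\dot X$ has a compactly supported $C^\infty$ density. Let $e$ be independent of $X$, with $\Pr[e\le0]=\alpha$ and a positive density $f$ that is constant on $[-1,1]$. Suppose that $\log f$ is $C^\infty$ and that each of its derivatives is bounded. A smooth flat-topped density with exponential tails has these properties. Fix $b_0$ and $v$ with $Rb_0=r$ and $Rv\ne0$. Write $E_{\gamma,\theta}$ for expectation in this model when
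\[
\beta=b_0+n^{-1/2}(B\gamma+\theta v),\qquad \gamma\in[0,1]^q,\quad|\theta|\le1 .
\]
The null hypothesis holds exactly when $\theta=0$.

\begin{theorem}\label{t3}
Let $q\ge5$. There is a $c>0$ with the following property. If $\phi_n'$ is any sequence of tests such that $E_{\gamma,\theta}\phi'_n-E_{\gamma,\theta}\phi_n^W\to0$ for each $(\gamma,\theta)$, then for all large $n$
\[
\sup_{P\in\cP_0}E_P\phi'_n-\inf_{\gamma\in[0,1]^q}E_{\gamma,0}\phi'_n\ \ge\ c\,n^{-1/2-1/(q-2)} .
\]
\end{theorem}

The idea is that an alternative with $\theta^2=h$ raises the rejection probability by about $h$. It can be turned into a null law by changing the density in a slab of width $h$. The slab has about $(h\sqrt n)^{-q}$ possible positions, and averaging over them reduces the total variation distance to order $(h\sqrt n)^{q/2}$. The two quantities balance at $h=n^{-1/2-1/(q-2)}$.

The three theorems give the following corollary directly.

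\begin{corollary}
Let $q\ge6$ and $s\ge2$, and let the constant $K$ of Appendix~A be large enough for $\cP_2$ to contain the location model. Consider the sequences of tests that have level $\tau$ over $\cP_0$ for every $n$ and satisfy (\ref{equiv}) with $i=2$.
\begin{enumerate}
\item Each has maximal size distortion over $\cP_2\cap\cP_0$ at least $c\,n^{-1/2-1/(q-2)}$ for all large $n$.
\item The test $\phi_n$ with $\kappa=\kappa_2$ is such a sequence, and its maximal size distortion over $\cP_2\cap\cP_0$ is $O\big(n^{-1/2-1/(q-2)}(\log n)^{a+7}\big)$.
\end{enumerate}
\end{corollary}

Inverting $\phi_n$ in $r$, with a single auxiliary uniform variable, gives a confidence set for $R\beta$ that need not be connected. Its coverage is at least $1-\tau$ under (\ref{qr}). Under the conditions of Theorem~\ref{t2}, its excess coverage obeys (\ref{rate}).

These results concern attainable rates. We have not evaluated $n_0$ or optimized the logarithmic factors; both are large, and we make no claim about power in moderate samples. The best exponent is not determined for $q\le5$. For $\cP_1$ with $q\ge5$ and $s\ge2$, we show only that it lies between $1/2+1/(2q-3)$ and $1/2+1/(q-2)$.

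\appendix
\section{Assumptions}

Fix $K\ge1$ and the integer $s\ge1$.

\begin{assumption}\label{a1}
Model (\ref{qr}) holds and $|X|\le K$ almost surely. On $[-1/K,1/K]$ the conditional law of $e=Y-X^\top\beta$ given $X$ has a density $f(\cdot\mid X)$ which, together with its first $s$ derivatives, is bounded by $K$ in absolute value. The smallest eigenvalue of $G_0$ is at least $1/K$.
\end{assumption}

\begin{assumption}\label{a2}
$X=(1,\dot X^\top)^\top$, and on $\mathbb R^{d-1}\times[-1/K,1/K]$ the law of $(\dot X,e)$ has a Lebesgue density $\pi$ that is Lipschitz with constant $K$.
\end{assumption}

The class $\cP_1$ consists of the laws satisfying Assumption~\ref{a1}, and $\cP_2$ of those satisfying both. Theorem~\ref{t1} uses neither assumption.

\section{Proofs}

Throughout, $n$ is large and $C$ may change from line to line. In Sections B.1 and B.2, constants and the meaning of ``large'' depend only on $d$, $\tau$ and $\kappa$. In Section B.3 they may also depend on $\alpha$, $K$, $s$ and $\mathcal K$, and in Section B.4 on the location model.

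\subsection{Three lemmas that hold for every law}

\begin{lemma}\label{l1}
Let $\xi_1,\dots,\xi_N$ be iid in $\mathbb R^J$ with $|\xi_i|\le\lambda$. Put $\mu=\sqrt NE\xi_1$ and $S=E\xi_1\xi_1^\top$. Then
\[
\Big|E\varphi\Big(N^{-1/2}\sum_i\xi_i\Big)-\tau-c_n\tr(S-I_J)\Big|\le C\lambda\big(|\mu|^2+\|S-I_J\|^2\big)+C\lambda^7/n .
\]
\end{lemma}

\begin{proof}
The derivatives of $\varphi$ of order at most six are bounded by $C\sigma^{-6}=C\lambda$, and those of odd order are odd functions. Let $\bar\xi_i=N^{-1/2}(\xi_i-E\xi_i)$, $W=\sum_i\bar\xi_i$ and $\Sigma=S-\mu\mu^\top/N$. Take independent $\gamma_i\sim N(0,\Sigma/N)$ and put $W_i=\sum_{j<i}\gamma_j+\sum_{j>i}\bar\xi_j$.

Let $\Phi$ be a partial derivative of $\varphi$ of order one or three. Its mean under any centered Gaussian law is zero. Replacing the $\bar\xi_j$ by the $\gamma_j$ one at a time, with a third-order Taylor remainder (Lindeberg's method), gives
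\[
|E\Phi(W)|+|E\Phi(W_i)|\le C\lambda^4N^{-1/2}.
\]
A Taylor expansion with fourth-order remainder now gives
\[
E\varphi(W_i+\bar\xi_i)-E\varphi(W_i+\gamma_i)=\tfrac16\big\langle E\bar\xi_i^{\otimes3},E\nabla^3\varphi(W_i)\big\rangle+O(\lambda^5N^{-2})=O(\lambda^7N^{-2}).
\]
Summing over $i$ yields $|E\varphi(W)-E\varphi(\Sigma^{1/2}\cN)|\le C\lambda^7/n$. Also
\[
|E\varphi(W+\mu)-E\varphi(W)|\le C\lambda^4N^{-1/2}|\mu|+C\lambda|\mu|^2\le C\lambda|\mu|^2+C\lambda^7/n .
\]

Let $\Sigma_t=I_J+t(\Sigma-I_J)$. By the heat equation, $t\mapsto E\varphi(\Sigma_t^{1/2}\cN)$ has derivative $\frac12\langle\Sigma-I_J,E\nabla^2\varphi(\cN)\rangle$ at zero, and its second derivative is bounded by $C\lambda\|\Sigma-I_J\|^2$. Radial symmetry and integration by parts give $E\nabla^2\varphi(\cN)=2c_nI_J$. Finally, $\|\Sigma-S\|=|\mu|^2/N\le\lambda^2$, so replacing $\Sigma$ by $S$ costs at most $C\lambda^3|\mu|^2/N$.
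\end{proof}

\begin{lemma}\label{l2}
Let $k(z_1,\dots,z_p)=\sum_\iota\prod_{j=1}^pF_\iota(z_j)$ for any finite family of bounded functions $F_\iota$, with $p$ even. Define $\hat U_\ell$ and $U_\ell=M^pEk^\ell$ from $k$ as in Section~\ref{s2}. Then $U_\ell\ge0$, and:
\begin{enumerate}
\item[(i)] if $U_1>0$, then $\Pr[\hat U_1\le U_1/2]\le4\big\{(1+(U_2/U_1^2)^{1/p})^p-1\big\}$;
\item[(ii)] for even $t\ge2$, $(E\hat U_1^t)^{1/t}\le t^p\max\{U_1,U_2^{1/2},\|k\|_\infty\}$.
\end{enumerate}
Both statements also hold with $(\hat U_1,U_1,U_2,k)$ replaced by $(\hat U_2,U_2,U_4,k^2)$.
\end{lemma}

\begin{proof}
Write $F=(F_\iota)$, and let $\|\cdot\|_p$ be the $\ell^p$ norm of the entries of a tensor. This norm is multiplicative under tensor products. Expanding $k^\ell$ gives $U_\ell=\|M\,EF^{\otimes\ell}\|_p^p\ge0$. Likewise, since the blocks are iid,
\[
E\hat U_1^t=\Big\|E\Big(\sum_{i\in\mathcal B_1}F(Z_i)\Big)^{\otimes t}\Big\|_p^p .
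\]
Group the index tuples $(i_1,\dots,i_t)$ according to the partition $\mathcal S$ of $\{1,\dots,t\}$ defined by their coincidences. At most $M^{|\mathcal S|}$ tuples correspond to $\mathcal S$. Each contributes the tensor product of the $EF^{\otimes|A|}$, $A\in\mathcal S$, up to a permutation of coordinates. The triangle inequality gives
\[
(E\hat U_1^t)^{1/p}\le\sum_{\mathcal S}\prod_{A\in\mathcal S}U_{|A|}^{1/p}.
\]
For $t=2$ this reads $E\hat U_1^2\le(U_1^{2/p}+U_2^{1/p})^p$, and Chebyshev's inequality gives (i). For (ii), there are at most $t^t$ partitions, and $U_\ell\le U_2\|k\|_\infty^{\ell-2}$ for $\ell\ge2$. The last assertion holds because $k^2$ has the same form as $k$, with the family $(F_\iota F_{\iota'})$.
\end{proof}

\begin{lemma}\label{l3}
For every $z$ and $j$, $\sum_{g\in\cD_j}|D_g(z)|\le C2^{j(q-1)}$. The kernel of Section~\ref{s2} satisfies $\|k\|_\infty\le C\lambda^{-2p-5}$.
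\end{lemma}

\begin{proof}
We have $|D_g|\le1$, so the case $j=0$ is clear. For $j\ge1$, $D_g(x,y)\ne0$ requires $B^\top x\ne0$ and $|y-x^\top g|\le qh_j|B^\top x|_\infty$. Consider the grid lines in the direction of a largest coordinate of $B^\top x$ in absolute value. Along such a line, $x^\top g$ moves in steps of length $h_j|B^\top x|_\infty$, so at most $2q+1$ of its points qualify. There are $(2^{j+1}+1)^{q-1}$ lines, which proves the first claim.

Since $L\le C\lambda$ and $2^L\le h_0/\eps$,
\[
\|k\|_\infty\le C\omega(\lambda n^{-1/2})^p\,\lambda\,(h_0/\eps)^{q-1}
=C\lambda^{-2p-5}\,n^{\{\kappa(2q+p-4)-(p+q-1)\}/2}.
\]
The exponent of $n$ is nonpositive, because $2q\kappa\le q+3$ and $\kappa(p-4)\le p-4$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

For large $n$ we have $\lambda^{a+7}\eps\le1/\lambda$ and $3/\lambda\le\sigma\min\{\tau,1-\tau\}$. On $\cE$ we have $|\hat\Delta|\le3/\lambda$. Hence $0\le\phi_n\le1$.

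Fix $P\in\cP_0$ and a corresponding $\beta$ with $R\beta=r$. Condition on the pilot sample throughout. Given the regressors, the entries of $\psi(\beta)$ are independent, centered, and lie in an interval of length one. Hoeffding's inequality, applied to each vector of an orthonormal basis of the range of $\Pi$, gives $\Pr[\beta\notin\cC]\le2d/n^2$. By (\ref{test}),
\begin{equation}\label{basic}
E\phi_n\le2d/n^2+E\big[1\{\beta\in\cC\}1_{\cE}\{\varphi(T)-\hat\Delta\}\big].
\end{equation}
If $\beta\notin\cQ$, the last term vanishes by (E1) and we are done.

Otherwise choose $g_*\in\cG_L$ with $|\beta-g_*|\le\sqrt q\,\eps$, which is possible because $h_L<2\eps$. Put $S=E\hat S$ and consider the following nonrandom conditions:
\begin{align*}
&\text{(P1)}\ \ \|S-I_J\|\le\lambda^3n^{-1/2}; &&\text{(P2)}\ \ E|1_\beta-1_{g_*}|\le2\lambda\eps;\\
&\text{(P3)}\ \ |\mu(\beta)-\mu(g_*)|\le\lambda^2\sqrt\eps; &&\text{(P4)}\ \ U_2\le2\lambda^{-2p-6};\\
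&\text{(P5)}\ \ U_1\le2\lambda^{-p-2}.
\end{align*}

\emph{Case 1: some condition fails.} Consider the first that fails.
\begin{itemize}
\item (P1). Since $E\|\hat S-S\|^2\le\lambda^4/N$, (E2) has probability at most $C\lambda^{-2}$.
\item (P2). The count in (E3) for the pair $(\beta,g_*)$ is binomial with mean above $2\lambda N\eps\ge\lambda$. By Chebyshev's inequality, (E3) has probability at most $4/\lambda$.
\item (P3). The vector $T(g_*)-T(\beta)$ has mean $\mu(\beta)-\mu(g_*)$. By (P2), the trace of its covariance is at most $2\lambda^3\eps$. So (E3) has probability at most $C/\lambda$.
\item (P4). By Lemma~\ref{l3}, $U_4/U_2^2\le\|k\|_\infty^2/U_2\le C\lambda^{-2}$. By Lemma~\ref{l2}(i) for $k^2$, (E4) has probability at most $C\lambda^{-2/p}$.
\item (P5). By (P4), $U_2/U_1^2\le\lambda^{-2}$. By Lemma~\ref{l2}(i), (E4) has probability at most $C\lambda^{-2/p}$.
\end{itemize}
In each case (\ref{basic}) gives $E\phi_n\le2d/n^2+C\lambda^{-2/p}\le\tau$.

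\emph{Case 2: all five conditions hold.} We first show that (P1), (P4) and (P5) imply
\begin{equation}\label{tail}
E\big[|\hat\Delta|\,1\{|\hat\Delta|>3/\lambda\}\big]\le C/n .
\end{equation}
With $t=2\lceil\lambda\rceil$, Lemmas~\ref{l2}(ii) and~\ref{l3} give $(E\hat U_1^t)^{1/t}\le C\lambda^{-2}$. Hence
\[
E\big[|\hat U_1|1\{|\hat U_1|>1/\lambda\}\big]\le(C/\lambda)^t\le1/n .
\]
The variable $\tr\hat S$ is an average of iid terms in $[0,\lambda^2]$. By (P1) and Hoeffding's inequality, $|\tr(\hat S-I_J)|$ exceeds $1/\lambda$ with probability at most $2\exp\{-n/(C\lambda^6)\}$. If $|\hat\Delta|>3/\lambda$, then the larger of $|\hat U_1|$ and $|\tr(\hat S-I_J)|$ exceeds $1/\lambda$ and is at least $|\hat\Delta|/3$. This proves (\ref{tail}).

Since $\varphi\ge3/\lambda$,
\[
\max\{\varphi(T)-\hat\Delta,0\}\le\varphi(T)-\hat\Delta+|\hat\Delta|1\{|\hat\Delta|>3/\lambda\}.
\]
By (\ref{qr}), $ET=\mu(\beta)$. Combining (\ref{basic}), (\ref{tail}), Lemma~\ref{l1} and (P1) therefore gives
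\begin{equation}\label{excess}
E\phi_n\le\tau+C\lambda|\mu(\beta)|^2+C\lambda^7/n-U_1-\lambda^{a+7}\eps .
\end{equation}

We have $\mu(g)=\mu_g$ on $\cD_0$, and $\mu(g)=\mu_g+\frac12\{\mu(g^+)+\mu(g^-)\}$ on $\cD_j$ for $j\ge1$. Induction on $j$ and (\ref{U1}) give
\[
|\mu(g_*)|\le(L+1)\max_{g\in\cG_L}|\mu_g|\le C\lambda(U_1/\omega)^{1/p}.
\]
For $c,U\ge0$ we have $cU^{2/p}\le U+c^{p/(p-2)}$. Using this inequality, (P3) and $p\ge4$,
\begin{align*}
C\lambda|\mu(\beta)|^2&\le C\lambda^3\omega^{-2/p}U_1^{2/p}+C\lambda^5\eps\\
&\le U_1+C\lambda^6\omega^{-2/(p-2)}+C\lambda^5\eps\ \le\ U_1+C\lambda^{a+6}\eps .
\end{align*}
Thus (\ref{excess}) gives $E\phi_n\le\tau+C\lambda^{a+6}\eps-\lambda^{a+7}\eps\le\tau$. No constant depended on $P$ or on the pilot sample, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t2}}

We need two more lemmas. Write $1_{b,t}(x,y)=1\{y\le x^\top b+t\}$.

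\begin{lemma}\label{l4}
Let $P\in\cP_1$. Let $\mathbb P$ be the empirical measure of $n'$ iid observations, where $n/\lambda\le n'\le n$, and put $\Psi(b)=\mathbb P[x(\alpha-1_b)]$. With probability at least $1-C/n$ the following statements hold.
\begin{enumerate}
\item[(i)] For every monomial $v(x)$ of degree at most two, $|(\mathbb P-P)v|+|(\mathbb P-P)v1_\beta|\le C(\lambda/n')^{1/2}$. Also, whenever $|b-\beta|+|t|$ and $|b'-\beta|+|t'|$ are at most $1/(2K^2)$,
\[
|(\mathbb P-P)v(1_{b,t}-1_{b',t'})|\le C\{\lambda(|b-b'|+|t-t'|)/n'\}^{1/2}+C\lambda/n' .
\]
\item[(ii)] For $|b-\beta|\le1/(2K^2)$,
\[
|\Psi(b)-\Psi(\beta)+G_0(b-\beta)|\le C\big\{|b-\beta|^2+(\lambda|b-\beta|/n')^{1/2}+\lambda/n'\big\}.
\]
\item[(iii)] Every $b$ with $|\Psi(b)|\le K(d\lambda/n')^{1/2}$, and every regression quantile $\hat b$ of these observations, lies within $C(\lambda/n')^{1/2}$ of $\beta$. Moreover $|\Psi(\hat b)|\le dK/n'$.
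\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) is Hoeffding's inequality. For the second, round $(b,t)$ to a point $(b^\circ,t^\circ)$ of a grid of mesh $1/n$. The indicator changes only on the slab $|y-x^\top b^\circ-t^\circ|\le C/n$, which has probability at most $C/n$. After rounding, the function in the display is bounded and has variance at most $C(|b-b'|+|t-t'|+1/n)$. There are polynomially many slabs and rounded functions, so Bernstein's inequality and a union bound give (i). Statement (ii) follows from (i) and the bound on the derivative of $f(\cdot\mid X)$.

For a unit vector $u$, the function $t\mapsto-u^\top\Psi(\beta+tu)$ is a subgradient of the convex quantile-regression objective along the line $\beta+tu$. It is therefore nondecreasing. By (i) and (ii), it exceeds $K(d\lambda/n')^{1/2}$ at $t=C'(\lambda/n')^{1/2}$ for all $u$, if $C'$ is large enough. This gives both localization claims.

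An observation with zero residual at $\hat b$ then has $|e_i|\le1/K$, where the errors have conditional densities. So almost surely there are at most $d$ such observations, and the subgradient condition gives $|\Psi(\hat b)|\le dK/n'$.
\end{proof}

\begin{lemma}\label{l5}
Let $\ell\ge1$, and let $F(\dot x,t)$ be a bounded measurable function on $\mathbb R^{d-1}\times\mathbb R$ with bounded support. Suppose that its derivatives of order $\ell-1$ in $\dot x$ are Lipschitz in $\dot x$, uniformly in $t$, and that $\int t^jF(\dot x,t)\,dt=0$ for all $\dot x$ and $0\le j<\ell$. Then, with $x=(1,\dot x^\top)^\top$,
\[
\Big|\int F(\dot x,x^\top u)\,d\dot x\Big|\le C(1+|u|)^{-\ell-1},\qquad u\in\mathbb R^d,
\]
where $C$ depends only on $d$, $\ell$ and the bounds just assumed.
\end{lemma}

\begin{proof}
We may assume that $|u|$ is large. Write $u=(u_1,\dot u^\top)^\top$. The integrand vanishes unless $|u_1|\le C(1+|\dot u|)$, so we may also assume $|\dot u|\ge|u|/C$. Rotate so that $\dot u$ points along the first axis, and write $\dot x=(z,x')$. Substituting $t=u_1+|\dot u|z$, the integral becomes
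\[
|\dot u|^{-1}\iint F\big((z_0+t/|\dot u|,x'),t\big)\,dt\,dx',\qquad z_0=-u_1/|\dot u| .
\]
Expand in the first coordinate about $z_0$ to order $\ell-1$. Each term integrates to zero in $t$, as one sees by differentiating the moment conditions. The remainder is $O(|\dot u|^{-\ell})$ and has bounded support in $(t,x')$.
\end{proof}

We now prove the theorem. In Steps 1--4 assume that $|R\beta-r|\le\lambda n^{-1/2}$, which includes the null case.

\emph{Step 1: the pilot sample.} Apply Lemma~\ref{l4} with $n'=m$. With probability at least $1-C/n$,
\[
|\tilde\beta-\beta|+|\bar\beta-\beta|+\|\tilde H-H\|\le C\lambda n^{-1/2}.
\]
With a fixed $b$ near $\beta$ in place of $\tilde\beta$, the mean of $\tilde G$ is $G_0+O(\eta^s+|b-\beta|)$. By Lemma~\ref{l4}(i), the deviation from this mean is at most $C\lambda(n\eta)^{-1/2}$, uniformly in $b$. Since $\eta^s=(n\eta)^{-1/2}\le\sqrt\eps$, we obtain
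\[
\|\tilde G-G_0\|+\|\tilde A-A_0\|\le C\lambda\sqrt\eps,\qquad A_0=(RVR^\top)^{-1/2}RG_0^{-1}.
\]
Here we used that $H-G_0/K$ is positive semidefinite. In particular $w(X)=\tilde AX$ and $|w(X)|\le C$. In Steps 2--4 we condition on such a pilot sample.

All points of $\cQ$ lie within $Ch_0$ of $\beta$, and $h_0\le\sqrt\eps$ because $\kappa<1$. The derivative of $\mu$ at $b\in\cQ$ is
\[
\sqrt N\tilde A\,E\big[f(X^\top(b-\beta)\mid X)XX^\top\big]=\sqrt N\tilde A\{\tilde G+O(\lambda\sqrt\eps)\}.
\]
Since $\tilde A\tilde GB=0$,
\begin{equation}\label{lip}
|\mu(b)-\mu(b')|\le C\lambda\sqrt{n\eps}\,|b-b'|,\qquad b,b'\in\cQ .
\end{equation}

\emph{Step 2: bounds on $U_1$ and $U_2$.} For $g\in\cD_0$, (\ref{lip}) gives $|\mu_g|\le C\lambda^3\sqrt\eps$. For $g\in\cD_j$ with $j\ge1$, $E[D_g\mid X]$ is a second difference of the conditional distribution function, so $|\mu_g|\le C\sqrt n\,h_j^2$. Since $|\cD_j|\le C2^{jq}$ and $2p>q$,
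\begin{equation}\label{U1bound}
U_1\le C\omega\big\{\lambda^{3p}\eps^{p/2}+(\lambda^4n^{-1/2})^p\big\}\le C\eps .
\end{equation}

Minkowski's inequality in $L^2(P^p)$ and $N/M=p$ give
\[
U_2^{1/2}\le C\omega\sum_{j=0}^L\sum_{l=1}^J\Gamma_{jl}^{1/2},\qquad
\Gamma_{jl}=\sum_{g,g'\in\cD_j}\big(E[w_l^2D_gD_{g'}]\big)^p .
\]
For $g\in\cD_j$ we have $E|D_g|\le Ch_j$. By Lemma~\ref{l3},
\[
\Gamma_{jl}\le Ch_j^{p-1}E\Big(\sum_{g\in\cD_j}|D_g|\Big)^2\le Ch_j^p\,2^{j(2q-1)} .
\]

Under Assumption~\ref{a2} this can be improved for $j\ge1$. Let $\Lambda(y;c)$ equal $1/2$ on $(-|c|,0]$, $-1/2$ on $(0,|c|]$, and zero elsewhere. The substitution $e=x^\top(g-\beta)+h_jy$ gives
\[
E[w_l^2D_gD_{g'}]=h_j\int F\big(\dot x,x^\top(g'-g)/h_j\big)\,d\dot x,
\]
where
\[
F(\dot x,t)=(\tilde Ax)_l^2\int\pi\big(\dot x,x^\top(g-\beta)+h_jy\big)\,\Lambda(y;x^\top Bu_g)\,\Lambda(y-t;x^\top Bu_{g'})\,dy
\]
and $\pi$ is zero for $|x|>K$. The function $F$ is bounded, has bounded support, and integrates to zero in $t$. It is Lipschitz in $\dot x$, because $\pi$ is Lipschitz and $\int|\Lambda(y;c)-\Lambda(y;c')|\,dy\le|c-c'|$. All these bounds are uniform in $j$, $g$ and $g'$. Lemma~\ref{l5} with $\ell=1$ gives
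\[
|E[w_l^2D_gD_{g'}]|\le Ch_j(1+|g-g'|/h_j)^{-2}.
\]
As $2p>q$, it follows that $\Gamma_{jl}\le Ch_j^p2^{jq}$.

We have shown that $\Gamma_{jl}^{1/2}\le Ch_j^{p/2}(h_0/h_j)^\nu$, with $\nu=q-1/2$ on $\cP_1$ and $\nu=q/2$ on $\cP_2$. This bound is monotone in $h_j\in[\eps,h_0]$. Evaluating it at the endpoints gives
\[
U_2^{1/2}\le C\lambda^{1-a}\max\big\{\lambda^{2\nu}n^{\kappa(\nu-1)-\nu/2},\ \lambda^pn^{\kappa(p/2-1)-p/4}\big\}.
\]
The first exponent of $n$ is nonpositive if $\nu\le1$ or $\kappa\le1/2+1/(2\nu-2)$, and one of these holds because $\kappa\le\kappa_i$. The second is nonpositive if $\kappa\le1/2+1/(p-2)$. This is clear for $p=4$, and otherwise follows from $p\le q$ and $\kappa\le\kappa_2$. By the choice of $a$,
\begin{equation}\label{U2bound}
U_2^{1/2}\le C\lambda^{-2p-5}.
\end{equation}

\emph{Step 3: $\cE$ has probability at least $1-C/n$.} Apply Lemma~\ref{l4} to the main sample. Since $|\Pi\psi(b)|^2\ge N|\Psi(b)|^2/K^2$, part (iii) shows that
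\begin{equation}\label{Cloc}
\cC\subset\{b:\ Rb=r,\ |b-\beta|\le C(\lambda/n)^{1/2}\}.
\end{equation}
This gives (E1).

Next, $(\alpha-1_b)^2=\alpha^2+(1-2\alpha)1_b$ and $\alpha(1-\alpha)\tilde A\tilde H\tilde A^\top=I_J$. So part (i) and Step 1 show that both $\hat S$ and $S$ are within $C\lambda n^{-1/2}$ of $I_J$. This gives (E2) and (P1).

For a pair as in (E3), $|1_b-1_{b'}|\le1_{b,C\eps}-1_{b,-C\eps}$, so by part (i) the count is at most $CN\eps$. By part (i) and (\ref{lip}),
\[
|T(b)-T(b')|\le C\big(\lambda\sqrt n\,\eps^{3/2}+\sqrt{\lambda\eps}+\lambda n^{-1/2}\big)\le\lambda\sqrt\eps,
\]
because $1/2<\kappa<1$. This gives (E3).

Finally take $t=2\lceil\lambda\rceil$ in Lemma~\ref{l2}(ii). By (\ref{U1bound}), (\ref{U2bound}), Lemma~\ref{l3} and $U_4\le U_2\|k\|_\infty^2$,
\[
(E\hat U_1^t)^{1/t}\le C\lambda^{-p-5},\qquad(E\hat U_2^t)^{1/t}\le C\lambda^{-3p-10}.
\]
Markov's inequality shows that (E4) fails with probability at most $C/n$.

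\emph{Step 4: proof of (\ref{rate}).} The left inequality is Theorem~\ref{t1}. Under $H_0$ we have $\beta\in\cQ$, and (\ref{lip}) gives $|\mu(\beta)|\le C\lambda^2\sqrt\eps$. Conditions (P1), (P4) and (P5) hold, so (\ref{tail}) is available. Since $\phi_n\ge1_\cE\{\varphi(T)-\hat\Delta\}$, Step 3, (\ref{tail}) and Lemma~\ref{l1} give
\[
E\phi_n\ge E\{\varphi(T)-\hat\Delta\}-C/n\ge\tau-C\lambda^5\eps-C\lambda^7/n-U_1-\lambda^{a+7}\eps .
\]
By (\ref{U1bound}) this is at least $\tau-C\lambda^{a+7}\eps$. The excluded pilot samples cost at most $C/n$. Enlarging $C$ covers small $n$.

\emph{Step 5: proof of (\ref{equiv}).} It suffices to treat an arbitrary sequence of laws in $\cP_i$, and we may pass to subsequences. Suppose first that $|R\beta-r|>\lambda n^{-1/2}$ along the sequence. The inclusion (\ref{Cloc}) holds whatever the value of $R\beta-r$. Together with Lemma~\ref{l4}(iii) for the full sample, it shows that $\cC$ is empty and $\phi_n^W=1$ with probability tending to one.

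Suppose instead that $|R\beta-r|\le\lambda n^{-1/2}$. Then $\Pr[\cE]\to1$ and $\hat\Delta\to0$ in probability. Let $\Psi_N$ and $\Psi_n$ refer to the main and full samples, and put $\delta_n=(RVR^\top)^{-1/2}(R\beta-r)$. Lemma~\ref{l4} and Step 1 give
\begin{align*}
T&=\sqrt N\{A_0\Psi_N(\beta)+\delta_n\}+o_p(1),\\
\sqrt n(RVR^\top)^{-1/2}(R\hat\beta_n-r)&=\sqrt n\{A_0\Psi_n(\beta)+\delta_n\}+o_p(1).
\end{align*}
Also $\varphi(t)\to1\{|t|^2>\chi^2_{J,\tau}\}$ uniformly outside any neighborhood of the boundary sphere. If $\sqrt n|\delta_n|\to\infty$, both tests therefore tend to one in probability.

If $\sqrt n\delta_n$ converges, the two displayed vectors differ by $o_p(1)$, since $N/n\to1$, and they have a nondegenerate normal limit. At the projection $b$ of $\beta$ on the null hypothesis, Lemma~\ref{l4}(i) and (ii) give $|\Pi\psi(b)|=O_p(1)$. So $\cC$ is nonempty with probability tending to one, and again $\phi_n-\phi_n^W\to0$ in probability. Both tests are bounded, which completes the proof. \qed

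\subsection{Proof of Theorem~\ref{t3}}

Let $\mathsf p_n(\theta)=\int_{[0,1]^q}E_{\gamma,\theta}\phi'_n\,d\gamma$. Put $h=c_0n^{-q/(2q-4)}$, where the small constant $c_0>0$ is chosen below. Note that $q/(2q-4)=1/2+1/(q-2)$, and that $nh\to\infty$ because $q\ge5$.

\emph{Step 1: curvature of the power function.} Let $\mathcal L$ be the log likelihood of the sample as a function of $\theta$. Its second and third derivatives are bounded uniformly in $n$. Its first derivative is $n^{-1/2}$ times a sum of bounded, centered iid variables. Hence
\[
|\mathsf p_n'''(\theta)|\le\sup_\gamma E_{\gamma,\theta}\big|\mathcal L'''+3\mathcal L'\mathcal L''+(\mathcal L')^3\big|\le C,
\]
and so
\begin{equation}\label{curv}
\big|\tfrac12\{\mathsf p_n(\theta)+\mathsf p_n(-\theta)\}-\mathsf p_n(0)-\tfrac12\theta^2\mathsf p_n''(0)\big|\le C|\theta|^3 .
\end{equation}
By hypothesis and dominated convergence, $\mathsf p_n(\theta)$ tends to the local power of the Wald test. This is a noncentral $\chi^2_J$ tail probability with noncentrality a positive multiple of $\theta^2$. It equals $\tau+c_1\theta^2+O(\theta^4)$ for some $c_1>0$. Letting $n\to\infty$ and then $\theta\to0$ in (\ref{curv}) shows that $\mathsf p_n''(0)\to2c_1$. Applying (\ref{curv}) at $\theta=\sqrt h$ now gives
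\begin{equation}\label{gain}
\tfrac12\{\mathsf p_n(\sqrt h)+\mathsf p_n(-\sqrt h)\}=\mathsf p_n(0)+\{c_1+o(1)\}h .
\end{equation}

\emph{Step 2: turning the alternatives into null laws.} Choose a smooth function $\zeta$ supported in $[-1,1]$ with
\[
\int_{-1}^0\zeta(t)\,dt=1,\qquad\int t^j\zeta(t)\,dt=0\quad(0\le j<q).
\]
Such a function exists because the indicator of $[-1,0]$ is linearly independent of the polynomials on $[-1,1]$. Fix $\theta=\pm\sqrt h$, and put $b_\gamma=b_0+n^{-1/2}B\gamma$ and
\begin{align*}
f_\gamma(y\mid x)&=f(y-x^\top b_\gamma-n^{-1/2}\theta x^\top v),\\
\delta_\gamma(y\mid x)&=f(0)\,\frac{\theta x^\top v}{h\sqrt n}\,\zeta\Big(\frac{y-x^\top b_\gamma}{h}\Big).
\end{align*}
For large $n$ and $x$ in the support of $X$, all the $f_{\gamma'}$ and the reference density $f_*(y\mid x)=f(y-x^\top b_0)$ equal $f(0)$ on the support of $\delta_\gamma$. Also $\delta_\gamma$ integrates to zero and is $O((nh)^{-1/2})=o(1)$. Hence $f_\gamma+\delta_\gamma$ is a conditional density. The mass that it gives to $\{y\le x^\top b_\gamma\}$ is
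\[
\alpha-f(0)n^{-1/2}\theta x^\top v+f(0)n^{-1/2}\theta x^\top v=\alpha .
\]
Together with the law of $X$, it therefore defines a law $Q_\gamma\in\cP_0$.

\emph{Step 3: the mixtures are close.} Write $\langle F,F'\rangle=E_X\int FF'/f_*\,dy$. Since $\log f$ is Lipschitz, $f_\gamma/f_*=1+O(n^{-1/2})$ uniformly. Therefore
\[
\langle f_\gamma,f_{\gamma'}\rangle=1+\langle f_\gamma-f_*,f_{\gamma'}-f_*\rangle=1+O(1/n).
\]
By Step 2, $\langle\delta_\gamma,f_{\gamma'}\rangle=0$. Using $\theta^2=h$,
\[
\langle\delta_\gamma,\delta_{\gamma'}\rangle=\frac1n\,\Xi\Big(\frac{B(\gamma-\gamma')}{h\sqrt n}\Big),\qquad
\Xi(u)=f(0)E\big[(X^\top v)^2\bar\zeta(X^\top u)\big],
\]
where $\bar\zeta(t)=\int\zeta(y)\zeta(y+t)\,dy$. The function $\bar\zeta$ has compact support, and its moments of order less than $q$ vanish. Lemma~\ref{l5} with $\ell=q$ gives $|\Xi(u)|\le C(1+|u|)^{-q-1}$.

Average the $n$-fold products of $f_\gamma+\delta_\gamma$, and those of $f_\gamma$, over $\gamma\in[0,1]^q$. By the Cauchy--Schwarz inequality, the squared $L^1$ distance between the two mixtures is at most
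\begin{align*}
&\iint\Big[\big(\langle f_\gamma,f_{\gamma'}\rangle+\langle\delta_\gamma,\delta_{\gamma'}\rangle\big)^n-\langle f_\gamma,f_{\gamma'}\rangle^n\Big]\,d\gamma\,d\gamma'\\
&\qquad\le C\iint\Big|\Xi\Big(\frac{B(\gamma-\gamma')}{h\sqrt n}\Big)\Big|\,d\gamma\,d\gamma'\le C(h\sqrt n)^q=Cc_0^{q-2}h^2 .
\end{align*}
The first inequality uses $|(x+y)^n-x^n|\le n|y|(|x|+|y|)^{n-1}$. The constant $C$ does not depend on $c_0$. Since every $Q_\gamma$ belongs to $\cP_0$,
\[
\mathsf p_n(\pm\sqrt h)\le\sup_{P\in\cP_0}E_P\phi'_n+Cc_0^{q/2-1}h .
\]
Choose $c_0$ so that $Cc_0^{q/2-1}\le c_1/4$. Then (\ref{gain}) gives
\[
\sup_{P\in\cP_0}E_P\phi'_n-\mathsf p_n(0)\ge c_1h/2
\]
for large $n$. Since $\inf_\gamma E_{\gamma,0}\phi'_n\le\mathsf p_n(0)$, the theorem holds with $c=c_0c_1/2$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berger, R. L. and D. D. Boos (1994). $P$ values maximized over a confidence set for the nuisance parameter. {\it Journal of the American Statistical Association} 89, 1012--1016.
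\item Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. {\it Journal of Econometrics} 152, 93--103.
\item Coudin, E. and J.-M. Dufour (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. {\it Econometrics Journal} 12, S19--S49.
\item Derumigny, A., L. Girard and Y. Guyonvarch (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
\item Escanciano, J. C. and C. Goh (2019). Quantile-regression inference with adaptive control of size. {\it Journal of the American Statistical Association} 114, 1382--1393. arXiv:1807.06977.
\item Hall, P. and S. J. Sheather (1988). On the distribution of a Studentized quantile. {\it Journal of the Royal Statistical Society, Series B} 50, 381--391.
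\item Horowitz, J. L. (1998). Bootstrap methods for median regression models. {\it Econometrica} 66, 1327--1351.
\item Ingster, Y. I. and I. A. Suslina (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Koenker, R. and G. Bassett (1978). Regression quantiles. {\it Econometrica} 46, 33--50.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields} 113, 221--253.
\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (Ed.), {\it Probability and Statistics: The Harald Cram\'er Volume}. Wiley.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. {\it Annals of Statistics} 40, 1714--1736.
\item Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In W. Barnett, J. Powell and G. Tauchen (Eds.), {\it Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.
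\item Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. {\it Annals of Statistics} 28, 756--778.
\item Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. {\it Econometric Theory} 22, 173--205.
\end{list}

\end{document}
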